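\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}

\title{How Little Can a Q-Learner Switch? Limits of Unbiased and Confirmation-Biased Learning with Counterfactual Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{godara} observed that confirmation bias and unbiased but decreasing learning rates both reduce action switching in two-armed Bernoulli bandits. We determine how far each mechanism can go when the arms are independent, both rewards are shown, and choices are softmax or greedy. Let $N$ be the expected number of switches in $T$ trials with identical arms. Let $\chi$ be the slope of the final choice probability with respect to the log-odds gap between the arms. We prove that every unbiased learning-rate schedule fixed in advance satisfies $N\ge\chi$, and that the constant is sharp. At reward rate $1/2$ and as $T\to\infty$, the supremum of $\chi/(1+N)$ tends to $1$ for unbiased schedules. It has order $\log T$ for the two-rate confirmation model, and order $\sqrt T$ for the four-rate model, which is the largest order possible for any agent. Over long horizons, therefore, no population of unbiased schedules can reproduce both the switching and the sensitivity of certain confirmation-biased learners.
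\end{abstract}

\section{Introduction}

In the two-armed Bernoulli bandit (TABB) task, a subject repeatedly picks one of two arms, and arm $i$ pays one unit with an unknown probability $p_i$. We study the version with counterfactual information, in which both rewards are displayed on every trial. Behavior in this task is commonly fitted by Q-learning,
\begin{equation}\label{eq:Q}
Q^v\leftarrow Q^v+\begin{cases}\alpha^v_+(1-Q^v),& r^v=1,\\ -\alpha^v_-Q^v,& r^v=0,\end{cases}
\end{equation}
where $v\in\{c,u\}$ labels the chosen and the unchosen arm. A fit with $\alpha^c_+>\alpha^c_-$ and $\alpha^u_->\alpha^u_+$ is read as confirmation bias \citep{palminteri}.

This reading has been questioned. \citet{katahira} showed that choice perseveration can produce such fits. \citet{godara} reported that Bayesian inference can produce them too, although it amounts to Eq.~\ref{eq:Q} with equal, decreasing rates. His explanation is that bias and decreasing rates share a signature: both lower the probability of switching between two identical arms. He supports this with master equations, closed approximately in the biased case, and designs a two-step schedule that pushes switching down.

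How much switching can a better schedule remove? An agent can remove almost all of it by ceasing to learn, so we ask the question at a given ability to tell the arms apart. We prove that, for every unbiased schedule fixed in advance, accuracy above chance is at most the area under the switching curve, drawn on the log-odds scale. Constant biased rates can break this bound. At reward rate $1/2$, the two-rate confirmation model can do so by a factor of order $\log T$ and no more, and the four-rate model by a factor of order $\sqrt T$.

The advantages of biased updating have been studied through simulation and steady-state analysis \citep{lefebvre,hoxha}. We know of no earlier bound on switching that covers all schedules, or all parameters of the confirmation model. Our inequality resembles the kinetic uncertainty relations of statistical physics, which bound precision or response by a number of jumps \citep{diterlizzi,liugu}. Those relations count jumps of the underlying Markov state. We count only changes of the visible choice, and our examples show that the resulting bound depends on the learning rule.

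We first define the agents and state the results. We then treat time-varying unbiased rates, followed by constant biased rates. Finally, we discuss what the results imply for experiments.

\section*{Learning models and observables}
\subsection*{Three classes of agents}

The rewards $r^i_t\sim\mathrm{Bernoulli}(p_i)$, for $i=1,2$ and $t=1,\dots,T$, are independent. The values start at $Q^1_0=Q^2_0=1/2$, and $D_t=Q^1_t-Q^2_t$. After $t$ trials, $0\le t\le T$, the agent chooses
\[
A_t=\sgn(D_t+L_t)\in\{-1,1\},
\]
where $1$ denotes arm 1 and ties are broken by a fair coin. The $L_t$ are independent centered logistic variables of scale $1/\beta_t$, with $\beta_t\in(0,\infty]$. This is the softmax rule, and $\beta_t=\infty$ is the greedy rule. Trial $t$ updates the values by Eq.~\ref{eq:Q}, using the choice $A_{t-1}$. We compare three classes.
\begin{enumerate}
\item \emph{Unbiased}: all four rates equal $\alpha_t\in[0,1]$ on trial $t$. The sequences $(\alpha_t)$ and $(\beta_t)$ are deterministic and otherwise arbitrary. Bayesian inference from uniform priors is the case $\alpha_t=1/(t+2)$.
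\item \emph{Conf}: constant rates $\alpha^c_+=\alpha^u_-=a$ and $\alpha^c_-=\alpha^u_+=b$ with $0\le b\le a\le1$, and constant $\beta$.
\item \emph{Full}: four constant rates in $[0,1]$ with $\alpha^c_+>\alpha^c_-$ and $\alpha^u_->\alpha^u_+$, and constant $\beta$.
\end{enumerate}

\subsection*{Relating switching to sensitivity}

In the symmetric environment $(p,p)$, define
\[
K_t(p)=\PP(A_t\ne A_{t-1}),\qquad N(p)=\sum_{t=1}^TK_t(p).
\]
Now shift the log-odds of the two arms by $\varepsilon/2$ and $-\varepsilon/2$. The \emph{sensitivity} $\chi(p)$ is the derivative of $\PP(A_T=1)$ at $\varepsilon=0$. Put $X_t=r^1_t-r^2_t$ and $M_t=X_1+\dots+X_t$. The derivative of the log-likelihood is $M_T/2$, so every agent satisfies
\begin{equation}\label{eq:chi}
\chi=\tfrac14\E[A_TM_T]\le\sqrt{T/32}.
\end{equation}
The \emph{influence} of trial $t$ in the environment $(p_1,p_2)$ is
\[
I_t=\PP(A_T=1\mid r^1_t=1)-\PP(A_T=1\mid r^1_t=0).
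\]
We have $\partial_{p_1}\PP(A_T=1)=\sum_tI_t$, which is the Margulis--Russo formula \citep[see][]{odonnell}. At $p_1=p_2=1/2$, symmetry gives $I_t=\E[A_TX_t]$ and hence $4\chi=\sum_tI_t$.

\begin{theorem}\label{thm:unb}
For every unbiased agent, every horizon $T$ and all $p_1,p_2\in(0,1)$,
\begin{equation}\label{eq:single}
I_t^2\le\frac{K_t(p_1)}{p_1(1-p_1)}\cdot\frac{K_t(p_2)}{p_2(1-p_2)}.
\end{equation}
Consequently, for $p_1\ge p_2$,
\begin{equation}\label{eq:area}
\PP_{p_1,p_2}(A_T=1)-\frac12\le\int_{p_2}^{p_1}\frac{N(p)}{p(1-p)}\,dp,
\end{equation}
and $\chi(p)\le N(p)$ for every $p\in(0,1)$.
\end{theorem}

For a class of agents, let $G_T$ be the supremum of $\chi/(1+N)$ at $p=1/2$. The parameters may depend on $T$. The added $1$ discounts agents that almost never respond to the rewards.

\begin{theorem}\label{thm:gain}
At $p=1/2$, as $T\to\infty$,
\[
G_T(\mathrm{Unbiased})\to1,\qquad G_T(\mathrm{Conf})=\Theta(\log T),\qquad G_T(\mathrm{Full})=\Theta(\sqrt T).
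\]
The first limit is approached by greedy agents with decreasing rates. The other two orders are attained by greedy agents with $N=O(1)$.
\end{theorem}

\section{Explaining the separation}

Throughout, $c$, $C$ and the constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ are positive and absolute. In proving Theorem~\ref{thm:gain} we take $p=1/2$ and $T$ large.

\subsection{Switching under unbiased, time-varying rates}\label{sec:unb}

A reward affects a later choice only if the value difference falls in a short interval, whose position depends on later rewards. It can cause a switch if the difference is close to zero. The following lemma compares these two events. It belongs to the family of the 123 theorem \citep{alon,limadiman}. Inequalities of this kind were applied to level crossings of random walks by \citet{siegmund}.

\begin{lemma}\label{lem:ball}
Let $Y_1,Y_2$ be independent and finitely supported, with independent copies $Y_1',Y_2'$. For $v\ge0$, set
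\[
\Gamma(v)=\sup_x\PP(x\le Y_1-Y_2<x+v),\qquad F_i(v)=\PP(|Y_i-Y_i'|<v).
\]
Then $\Gamma(v)^2\le F_1(v)F_2(v)$.
\end{lemma}

\begin{proof}
Fix $x$ and write $y\sim z$ if $y-z\in[x,x+v)$. Let $d_1(y)=\PP(y\sim Y_2)$ and $d_2(z)=\PP(Y_1\sim z)$. By Cauchy--Schwarz,
\[
\PP(Y_1\sim Y_2)^2\le\E\Big[\frac{d_2(Y_2)}{d_1(Y_1)};\,Y_1\sim Y_2\Big]\;\E\Big[\frac{d_1(Y_1)}{d_2(Y_2)};\,Y_1\sim Y_2\Big].
\]
If $y\sim z$, then $d_2(z)\le\PP(|Y_1'-y|<v)$. Substitute this in the first factor. Averaging over $Y_2$ then cancels $d_1(Y_1)$ and leaves at most $F_1(v)$. Likewise, the second factor is at most $F_2(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unb}]
Fix $t$. Put $w=\alpha_t$, $Y_i=(1-w)Q^i_{t-1}$ and $U=Y_1-Y_2$, so that $D_t=U+wX_t$. The updates ignore the choices. Hence the $Y_i$ are independent, and the law of $Y_i$ depends only on $p_i$.

Given $U$ and $r^1_t$, the probability of $A_T=1$ is a nondecreasing function of $U+wr^1_t$ with values in $[0,1]$. On a finite set, such a function is a mixture of indicators of half-lines $[x,\infty)$. Therefore
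\begin{equation}\label{eq:IG}
0\le I_t\le\Gamma(w).
\end{equation}

Next consider the environment $(p_i,p_i)$, and let $q=p_i(1-p_i)$. The variable $V=wX_t+L_t$ is symmetric and independent of $(U,A_{t-1})$. On the event $|V|>|U|$, the choice $A_t$ is the sign of $V$, which is a fair coin given $(U,A_{t-1},|V|)$. Thus
\[
K_t(p_i)\ge\tfrac12\PP(|V|>|U|)=\tfrac12\E F_i(|V|).
\]
Let $v_1=|L_t|$, $v_2=|w-|L_t||$ and $v_3=w+|L_t|$. Given $L_t$, the variable $|V|$ takes these values with weights $1-2q$, $q$ and $q$. Since $1-2q\ge q$,
\begin{equation}\label{eq:KF}
\frac{K_t(p_i)}{p_i(1-p_i)}\ge\frac12\E\sum_{j=1}^3F_i(v_j).
\end{equation}
The function $\Gamma$ is nondecreasing and subadditive, while $v_1+v_2\ge w$ and $v_3\ge w$. By Lemma~\ref{lem:ball},
\[
\Gamma(w)\le\frac12\E\sum_j\Gamma(v_j)\le\frac12\E\sum_j\sqrt{F_1(v_j)F_2(v_j)}.
\]
Cauchy--Schwarz, together with Eqs.~\ref{eq:IG} and \ref{eq:KF}, gives Eq.~\ref{eq:single}.

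Write $n(p)=N(p)/(p(1-p))$ and $\bar p=(p_1+p_2)/2$. Apply Eq.~\ref{eq:single} to each arm, and use $2\sqrt{xy}\le x+y$. Along the path $(\bar p+s,\bar p-s)$, the derivative of $\PP(A_T=1)$ is then at most $n(\bar p+s)+n(\bar p-s)$. Integrating from $s=0$ gives Eq.~\ref{eq:area}. Finally, $dp/(p(1-p))$ is the differential of the log-odds and $N$ is continuous, so $\chi\le N$.
\end{proof}

\paragraph{The constant is sharp.}
Fix an integer $k\ge1$ and $\sigma>0$, and let $\ell=\lfloor\sqrt{T/2}/\sigma\rfloor$. Consider the greedy agent with
\begin{equation}\label{eq:weights}
\alpha_t=\frac{w_t}{1+w_1+\dots+w_t},\qquad
w_t=\begin{cases}\ell,&t\le k,\\1-3^{t-T-1},&t>k.\end{cases}
\end{equation}
These rates decrease, and $D_t$ is a positive multiple of $\sum_{s\le t}w_sX_s$. For $t\ge k$, this sum differs by less than $1/2$ from the integer walk $S_t=\ell M_k+M_t-M_k$. So $A_t=\sgn S_t$ whenever $S_t\ne0$. When $S_t=0$, the sum has the sign opposite to the last nonzero step after time $k$, if there is one. The agent therefore keeps its choice when $S$ arrives at or stays at zero, except before that first nonzero step.

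In the identity
\[
|S_t|-|S_{t-1}|=A_{t-1}X_t+(A_t-A_{t-1})S_t\qquad(t>k),
\]
the last term is $2$ at a switch with $S_t\neq0$, and is $0$ otherwise. Hence $N=\frac12(\E|S_T|-\E|S_k|)+O(k)$. Let $Z$ be an independent standard normal variable with density $\phi$, and put $\psi(\sigma)=\E|M_k+\sigma Z|$. The central limit theorem and bounded second moments give, as $T\to\infty$,
\[
\frac N\ell\to\frac{\psi(\sigma)-\psi(0)}2,\qquad
\frac\chi\ell\to\frac14\E[\sigma Z\sgn(M_k+\sigma Z)]=\frac{\sigma\psi'(\sigma)}4.
\]
Here $\psi'(\sigma)=2\sum_j\PP(M_k=j)\phi(j/\sigma)$. The ratios $\PP(M_k=j)/\PP(M_k=0)$ are at most $1$ and tend to $1$ as $k\to\infty$. The limiting value of $\chi/(1+N)$ therefore tends to
\[
\frac{\sigma H(\sigma)}{2\int_0^\sigma H(s)\,ds},\qquad\text{where }H(s)=\sum_{j\in\mathbb Z}\phi(j/s)=s+O(1).
\]
This tends to $1$ as $\sigma\to\infty$. With Theorem~\ref{thm:unb}, we obtain $G_T(\mathrm{Unbiased})\to1$.

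\subsection{Switching under two constant rates: a logarithmic gain}\label{sec:low}

A Conf agent is \emph{monotone}. Because $a\ge b$, the updated value of an arm is nondecreasing in its old value, in its reward, and in the indicator that it was chosen. Suppose two copies share their rewards and choice noise, and the first has a higher $Q^1$ and a lower $Q^2$. Then this order persists, and the first copy chooses arm 1 whenever the second does.

We now construct a Conf agent with $N=O(1)$ and $\chi\gtrsim\log T$. It changes its mind only after a rare run of adverse outcomes. The logarithm arises as it does for the tribes function of Ben-Or and Linial \citep[see][]{odonnell}.

Take $\beta=\infty$, $a=1$ and a transcendental $b<1/3$, and put $\mu=1-b$. Write outcomes as $(r^c,r^u)$. The outcome $(1,0)$ sets $(Q^c,Q^u)=(1,0)$, and we call it a \emph{reset}. We always have $Q^c>0$ and $Q^u<1$, so only $(0,1)$ can cause a switch. A tie after time $0$ would require $(1-b)(Q^c-Q^u)=b$. This is impossible, since the values are rational polynomials in $b$.

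From any state, a reset precedes the next $(0,1)$ with probability $1/2$. The sequence $(0,0),(1,1),(0,1),(1,0)$ also reaches a reset without a switch. So, with $\epsilon=1/512$, a reset precedes the next switch with probability at least $1/2+2\epsilon$.

Between a reset and the next switch, the values are $\mu^i$ and $1-\mu^j$. Here $i$ is the current failure run of the chosen arm, and $j$ is the current success run of the other. The switch occurs when
\begin{equation}\label{eq:runs}
\mu^i+\mu^j<1.
\end{equation}
Let $\theta(b)$ be the probability of Eq.~\ref{eq:runs} when $i$ and $j$ are independent and each equals $n\ge0$ with probability $2^{-n-1}$. Then $\theta$ is positive and nondecreasing, and $\theta(0+)=0$. The shift $(i,j)\mapsto(i+1,j+1)$ turns a weak inequality in Eq.~\ref{eq:runs} into a strict one, so $\theta(b+)\le4\theta(b-)$. For large $T$ we can therefore choose $b$ with
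\[
\epsilon/5\le T\theta\le\epsilon.
\]
After a reset, the probability of any further switch is at most $T\theta\le\epsilon$. The mean waiting time for a reset is $4$, so $N=O(1)$. Moreover, from any state, the current choice is kept until time $T$ with probability at least $1/2+\epsilon$.

Divide trials $2,\dots,T$ into blocks of length $m=\lfloor\sqrt T\rfloor$, discarding any remainder. With probability $1/8$, a given block directly follows a reset in favor of arm 1. Condition on this. Let $V$ count the times in the block at which the failure run of arm 1 and the success run of arm 2 satisfy Eq.~\ref{eq:runs}. At the $s$-th trial of the block, this has probability between $\theta-2^{1-s}$ and $\theta$. Hence $\E V\asymp m\theta$. The rewards $(r^1,r^2)=(1,0)$ end both runs, so $\E[V\mid V>0]\le5+m\theta$. It follows that $\PP(V>0)\asymp m\theta$. Let $F$ be the event that the block ends with arm 2 chosen. Since $\frac12\PP(V>0)\le\PP(F)\le\PP(V>0)$, we have $\PP(F)\asymp T^{-1/2}$.

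The event $F$ is determined by $2m$ fair bits. The edge-isoperimetric inequality \citep{harper,odonnell} states that, for any such event, the expected number of bits whose flip changes membership in $F$ is at least $2\PP(F)\log_2(1/\PP(F))$. Flipping such a bit in favor of arm 1 raises the probability of $A_T=1$ by at least $2\epsilon$. By monotonicity, no flip in favor of arm 1 lowers it. Each block therefore contributes at least $cT^{-1/2}\log T$ to $\sum_tI_t$, and so $\chi\gtrsim\log T$.

\subsection{Switching under two constant rates: the matching bound}\label{sec:up}

We now prove that every Conf agent satisfies
\begin{equation}\label{eq:goal}
\chi\lesssim(1+N)\log T.
\end{equation}
The reason is that a weak bias makes switches come in long bursts, whereas a strong bias soon prevents any further change of mind.

The case $a=b$ follows from Theorem~\ref{thm:unb}. For $a>b$, put
\[
\gamma=1-b/a,\qquad\lambda=\beta a,\qquad g=\min(\gamma,\lambda).
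\]
Eq.~\ref{eq:Q} gives
\begin{equation}\label{eq:drift}
\Delta_s:=D_{s+1}-D_s=-\frac{a+b}2D_s+\frac{\gamma a}2A_s+\zeta_s,\qquad
\zeta_s=\omega_1(r^1_{s+1}-\tfrac12)-\omega_2(r^2_{s+1}-\tfrac12).
\end{equation}
The coefficients $\omega_i\in[b,a]$ are determined by $(Q_s,A_s)$, and
\[
\omega_1+\omega_2=a+b-(a-b)A_sD_s\ge a(1-|D_s|).
\]
Also $|\Delta_s|\le2a$. If the arm with the higher value receives $0$ and the other receives $1$, its signed lead drops by at least $b$. We call this outcome \emph{adverse}.

Given $Q_s$ and the earlier history, a switch at time $s$ has probability at least $\rho_s=1/(1+e^{\beta|D_s|})$, where $\rho_s=1/2$ if $D_s=0$. The event $A_sD_s\le0$ has conditional probability at most $2\rho_s$. Call $s$ a \emph{crossing} if $D_{s-1}D_s\le0$. A crossing requires a switch, or $A_{s-1}D_{s-1}\le0$, or $A_sD_s\le0$. Hence
\begin{equation}\label{eq:cross}
\sum_{s=1}^T\E\rho_s\le N,\qquad\E[\text{number of crossings}]\le1+5N.
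\end{equation}

\paragraph{Bursts of switches.}
Call $s\geq1$ \emph{critical} if $-2a\le A_{s-1}(D_s+L_s)\le b$.

\begin{lemma}\label{lem:burst}
(i) $1+N\gtrsim\min(\sqrt T,1/g)$.

(ii) Let $m$ be an integer with $\gamma^{-2}\le m<T$. Cut $\{1,\dots,T-m\}$ into consecutive blocks of length $m$, the last possibly shorter. The expected number of blocks containing a critical time is $O(g(1+N))$.
\end{lemma}

\begin{proof}
Let $\gamma_0\le1/2$ be a small absolute constant and $B_0\geq1$ a large one. Suppose first that $\gamma\le\gamma_0$. Eq.~\ref{eq:drift} gives a discrete Tanaka inequality, in which we take $\sgn0=1$:
\[
|D_{s+1}|-|D_s|\le\gamma a/2+\sgn(D_s)\zeta_s+3a\,\one\{s+1\text{ is a crossing}\}.
\]
The martingale increments $\sgn(D_s)\zeta_s$ are bounded by $a$ and have conditional variance at least $a^2/8$. A sum of $n$ of them has second moment at least $na^2/8$ and fourth moment $O(n^2a^4)$. By H\"older's inequality, its negative part has mean at least $c_0a\sqrt n$, for an absolute $c_0\le1$. Thus, for $n\le c_0^2/\gamma^2$,
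\begin{equation}\label{eq:burst}
3\,\E[\text{crossings in }(s,s+n]\mid\text{history to }s]\ge\tfrac12c_0\sqrt n-|D_s|/a.
\end{equation}
Taking $s=0$ gives $1+N\gtrsim\min(\sqrt T,1/\gamma)$. This bound is trivial if $\gamma>\gamma_0$. Furthermore, $\beta|D_s|\le2$ for $s\le1/\lambda$, so Eq.~\ref{eq:cross} gives $1+N\gtrsim\min(T,1/\lambda)$. This proves (i).

For (ii), the logistic density is at most $\beta e^{-\beta|x|}$. For finite $\beta$, therefore,
\begin{equation}\label{eq:crit}
\PP(s\text{ critical}\mid Q_s,A_{s-1})\le4\lambda e^{2\lambda-\beta|D_s|}.
\end{equation}
If $\lambda\le B_0\gamma$, this is $O(g\rho_s)$, and Eq.~\ref{eq:cross} proves the claim. So assume $\lambda>B_0\gamma$, in which case $g=\gamma$.

Suppose $\gamma>\gamma_0$, and condition on $(Q_s,A_{s-1})$. If $A_{s-1}D_s\le0$, a switch at $s$ has probability at least $1/2$. Otherwise $s$ is critical with probability at most $q=\PP(L_s\le b-|D_s|)$. In that case, with probability at least $\frac12\cdot\frac14\cdot\frac q2$, the agent chooses the leader at $s$, meets an adverse outcome, and switches at $s+1$. Hence $\PP(s\text{ critical})\lesssim K_s+K_{s+1}$, which suffices.

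Finally, suppose $\gamma\le\gamma_0$. Call $s$ \emph{near} if $|D_s|\le c_0^2a/(8\gamma)$. By Eq.~\ref{eq:burst}, the first near time of a block is followed, within $m$ trials, by at least $c/\gamma$ crossings on average. Each crossing is counted for at most two blocks. So the expected number of blocks with a near time is $O(\gamma(1+N))$.

For the other times, let $f(x)=\sech(\kappa x)$ with $\kappa=\min(\beta/3,1/a)$. If $s$ is not near, then $z=|D_s|/a\ge c_0^2/(8\gamma)\ge6$. By Eq.~\ref{eq:crit}, its conditional probability of being critical is at most
\[
4\lambda e^{-2\lambda z/3}\lesssim z^{-1}e^{-\lambda z/3}\lesssim\gamma f(D_s).
\]
This probability is zero if $\beta=\infty$. It remains to show $\sum_{s<T}\E f(D_s)\lesssim1+N$.

We have $|f'|\le\kappa f$, $xf'(x)\le0$ and $f''=\kappa^2(f-2f^3)$. Within one step, $f$ changes by a factor of at most $e^2$. Writing $f=f(D_s)$, Taylor's theorem and Eq.~\ref{eq:drift} give
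\[
\E[f(D_{s+1})-f(D_s)\mid Q_s]\ge-\tfrac12\kappa\gamma af+\kappa^2a^2(cf-Cf^3).
\]
Since $\kappa a\ge\gamma\min(B_0/3,1/\gamma_0)$, our choice of $B_0$ and $\gamma_0$ lets us absorb the first term by halving $c$. The expectations on the left sum to $\E f(D_T)-1\le0$. Hence $\sum_{s<T}\E f(D_s)\lesssim\sum_{s<T}\E f(D_s)^3$. Using $f^3\le\delta^2f+\one\{f>\delta\}$ with a small absolute $\delta$, we get
\[
\sum_{s<T}\E f(D_s)\lesssim\sum_{s<T}\PP(|D_s|\le C/\kappa).
\]
If $\kappa=\beta/3$, then $\rho_s\ge c$ on the last event. If $\kappa=1/a$, a bounded number of adverse outcomes forces a crossing. In both cases Eq.~\ref{eq:cross} bounds the sum by $O(1+N)$.
\end{proof}

\paragraph{The effect of a small change in value.}

\begin{lemma}\label{lem:osc}
Suppose that, at a time $s\le T-\gamma^{-2}$, two copies of the agent have the same $Q^2$, values of $Q^1$ at most $2a$ apart, and arbitrary current choices. Then their probabilities of $A_T=1$ differ by $O(\gamma)$.
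\end{lemma}

\begin{proof}
We may assume that $\gamma$ is small. We use a reflection coupling: the second copy, $\tilde Q$, receives the rewards of the first with the arms exchanged. Let $d^1=Q^1-\tilde Q^1$ and $d^2=\tilde Q^2-Q^2$. Every update is within $\gamma a$ of the update with rate $a$. Hence
\[
d^i_{t}\le(1-a)d^i_{t-1}+aX_t+2\gamma a.
\]
Let $Y_n=2+M_{s+n}-M_s+2\gamma n$, and let $\sigma$ be the first $n$ with $Y_n\le0$, extending the rewards beyond $T$ if necessary. By induction, $d^i_{s+n}\le aY_n$ for $n\le\sigma$. At time $s+\sigma$ the copies are thus ordered, and from then on we give them the same rewards and choice noise. By monotonicity,
\[
\PP(A_T=1)-\PP(\tilde A_T=1)\le\PP(\sigma>\gamma^{-2}).
\]

Put $\theta=12\gamma$ and $\nu=2\log\cosh(\theta/2)-2\gamma\theta$. For small $\gamma$ we have $\nu\ge\gamma^2$. The process $e^{-\theta Y_n-\nu n}$ is a martingale, and $Y_n>-1$ up to time $\sigma$. Optional stopping gives $\E e^{-\nu\sigma}\ge e^{-3\theta}$. Hence $\PP(\sigma>\gamma^{-2})\le3\theta/(1-e^{-1})$. Exchanging the two copies completes the proof.
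\end{proof}

\paragraph{The decay of influence.}
The next lemma is the main step. It shows that, on average, a reward has little influence unless a critical time or the end of the task follows it closely.

\begin{lemma}\label{lem:mark}
If $b>0$ and $m\ge\max(\gamma^{-2},4/b,32\log T)$ is an integer, then
\[
\chi\lesssim\sqrt m+\gamma m+\gamma mg(1+N).
\]
\end{lemma}

\begin{proof}
By Eq.~\ref{eq:chi} we may assume $m<T$. The last $m$ influences sum to $\E[A_T(M_T-M_{T-m})]\le\sqrt m$.

Fix $t\le T-m$. We define an upper and a lower copy, both equal to the real agent through time $t-1$. Their \emph{width} is the difference between their values of $Q^1$. Mark trial $t$, and mark each later trial that begins with width at most $b$. On a marked trial, arm 1 pays $1$ to the upper copy and $0$ to the lower copy. All other rewards, and all choice noise, are those of the real agent.

Let $\tau$ be the first time at which the two copies choose differently, or $T-m$ if that is earlier. Let $J$ be the number of marked trials in $(t,\tau]$. Through time $\tau$, the copies have the same $Q^2$ and width at most $a+b\le2a$. The real agent lies between them, and it shares their choices before $\tau$.

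Condition on all the randomness used by the two copies through time $\tau$. The real rewards of arm 1 on the $J+1$ marked trials remain independent fair bits. Read them as a binary number $j$, with the latest bit the most significant. We claim that $Q^1_\tau$ is nondecreasing in $j$. Indeed, take two bit strings and the last marked trial on which they differ. Just before it, their values differ by at most $b$. On that trial, changing the reward from $0$ to $1$ adds at least $b$. All later updates preserve the resulting order.

The conditional probability $\varphi_j$ of $A_T=1$ is therefore nondecreasing in $j$. Its total increase is $O(\gamma)$ by Lemma~\ref{lem:osc}. Since trial $t$ supplies the least significant bit,
\begin{equation}\label{eq:J}
I_t=\E\Big[2^{-J}\sum_{j=0}^{2^J-1}(\varphi_{2j+1}-\varphi_{2j})\Big]\lesssim\gamma\,\E\,2^{-J}.
\end{equation}

If $\tau<T-m$, one of the two copies switches at $\tau$ and the other does not. With conditional probability $1/2$, the real agent has the same last marked reward as the copy that switches. It is then within $b$ of that copy and within $2a$ of the other, so $\tau$ is critical for the real agent. Consequently,
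\begin{equation}\label{eq:J2}
\E\,2^{-J}\le2\,\E[2^{-J};\tau\text{ critical}]+\E[2^{-J};\tau=T-m].
\end{equation}

On each trial, the real agent updates arm 1 at rate $a$ with conditional probability $1/2$. By Hoeffding's inequality, outside an event of probability $Te^{-m/8}\le T^{-3}$, every $m$ consecutive trials contain at least $m/4$ such updates. Then $m$ consecutive unmarked trials reduce the width to at most $2ae^{-am/4}\le2ae^{-a/b}\le b$. So $J\ge\lfloor(\tau-t)/(m+1)\rfloor$, simultaneously for all $t$.

In that case, the weights $2^{-J}$ of all trials $t$ whose $\tau$ lies in a given block of Lemma~\ref{lem:burst}(ii) sum to $O(m)$. Summing Eqs.~\ref{eq:J} and \ref{eq:J2} over $t$ and applying that lemma proves the claim.
\end{proof}

\paragraph{Proof of Eq.~\ref{eq:goal}.}
If $1/g\ge\sqrt T$, the result follows from Eq.~\ref{eq:chi} and Lemma~\ref{lem:burst}(i). Otherwise that lemma gives $1/g\lesssim1+N$. Let $B_1$ be a large absolute constant and put $B=2000B_1$. We distinguish four cases.

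\medskip\noindent\emph{Case 1: $b\ge\gamma g/(B\log T)$.}
Apply Lemma~\ref{lem:mark} with $m=\lceil32B\log T/(\gamma g)\rceil$. Each of its three terms is $O((1+N)\log T)$.

\medskip\noindent\emph{Case 2: $\beta\le B\log T$.}
Run two copies that differ only in $r^1_t$. As long as their earlier choices agree, their value differences $D_s^+\ge D_s^-$ are at most $a(1-a)^{n(t,s)}$ apart. Here $n(t,s)$ counts the rate-$a$ updates of arm 1 in $(t,s]$. With $\pi(x)=1/(1+e^{-\beta x})$, the conditional probability of a first disagreement at $s$ is
\[
\pi(D^+_s)-\pi(D^-_s)\le\min\{1,\lambda(1-a)^{n(t,s)}\}\,\min\{\pi(D^+_s),1-\pi(D^-_s)\}.
\]
The last factor is at most the switching probability of one of the two copies. The real agent equals each copy with probability $1/2$. Therefore
\[
I_t\le2\sum_{s\ge t}\E\big[\min\{1,\lambda(1-a)^{n(t,s)}\};\,A_s\ne A_{s-1}\big].
\]
Outside an event of probability $T^{-3}$, we have $n(t,s)\ge(s-t)/4$ whenever $s-t\ge40\log T$. For each $s$, the minima then sum over $t$ to $O(\log T+\lambda/a)=O(\log T)$. This gives Eq.~\ref{eq:goal}.

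\medskip
In the remaining two cases the choice freezes. We will find $\kappa\le\beta$ with $\kappa b\le1$, and a function $f$ with $e^{-\kappa|x|}\le f(x)\le1$, such that
\begin{equation}\label{eq:lock}
\E[f(D_{s+1})\mid Q_s]\le(1-cg^2)f(D_s)+CT^{-4}.
\end{equation}
This suffices. It gives $\E f(D_s)\lesssim T^{-3}$ for $s\ge n=\lceil Cg^{-2}\log T\rceil$. The signed lead of the chosen arm drops by at most $2b$ per trial. A switch at $s+1$ thus requires $|D_s|\le2b$, or $A_sD_s<0$, or $A_{s+1}D_{s+1}<0$. Hence $K_{s+1}\lesssim\E f(D_s)+\E f(D_{s+1})$. If $n<T$, we get $\PP(A_T\ne A_n)\lesssim T^{-2}$ and $4\chi\le\E|M_n|+O(1)$. If $n\ge T$, we use Eq.~\ref{eq:chi}. Either way, $\chi\lesssim\sqrt n\lesssim(1+N)\sqrt{\log T}$.

\medskip\noindent\emph{Case 3: $a\le\gamma g/(B_1\log T)$.}
Take $f(x)=\sech(\kappa x)$ and $\kappa=c_1g/a$, where $c_1\le1/16$ is a small absolute constant chosen before $B_1$. Note that $\beta\gamma\ge B_1\log T$ and $\kappa\le\beta/2$. By symmetry, assume $x=D_s\ge0$.

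If $x\le\gamma/8$, concavity gives $x\le(\gamma/4)\tanh(\beta x/2)$. Since $\E[A_s\mid Q_s]=\tanh(\beta x/2)$, read as $\one\{x>0\}$ when $\beta=\infty$, Eq.~\ref{eq:drift} yields
\[
\E[\Delta_s\mid Q_s]\ge\tfrac14\gamma a\tanh(\kappa x),\qquad a^2/16\le\E[\Delta_s^2\mid Q_s]\le4a^2.
\]
Put $y=\tanh(\kappa x)$. Then $f'=-\kappa yf$, $f''=\kappa^2(2y^2-1)f$ and $|f'''|\lesssim\kappa^3f$. By Taylor's theorem,
\[
\frac{\E[f(D_{s+1})\mid Q_s]}{f(x)}\le1-\tfrac14\kappa\gamma ay^2+4\kappa^2a^2y^2-\tfrac1{32}\kappa^2a^2+C\kappa^3a^3\le1-cg^2.
\]
If $x>\gamma/8$, then $f(D_{s+1})\lesssim e^{-\kappa\gamma/8}\le T^{-4}$. This proves Eq.~\ref{eq:lock}.

\medskip\noindent\emph{Case 4: none of the above.}
The failure of Cases 1 and 3 gives $a>2000b$, so $\gamma\ge1/2$. Also $\gamma\beta>B_1\log T>\gamma g/a$, so $g=\gamma$. Thus
\[
a>\frac1{4B_1\log T},\qquad b<\frac1{B\log T},\qquad\beta>B\log T.
\]
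Take $\kappa=32B_1\log T$ and $f(x)=e^{-\kappa|x|}$. Let $x=|D_s|$ and $\rho=\PP(A_sD_s<0\mid Q_s)$. Then $\rho\le\min(1/2,e^{-\beta x})$, and $\rho=0$ if $\beta=\infty$.

Suppose $x\le1/2$. If $A_sD_s\ge0$, the outcome $(r^c,r^u)=(1,0)$ raises the lead by at least $a/2$, and no outcome lowers it by more than $2b$. Since $\frac34e^{2\kappa b}+\frac14e^{-\kappa a/2}\le0.8$,
\[
\frac{\E[f(D_{s+1})\mid Q_s]}{f(x)}\le0.8(1-\rho)+\rho e^{\kappa x}\le0.9+\rho(e^{\kappa x}-1)\le0.9+\frac{\kappa}{\beta-\kappa}\le0.92.
\]
If $x>1/2$, the expectation is at most $e^{2\kappa b-\kappa/2}+e^{-\beta/2}\lesssim T^{-4}$. Again Eq.~\ref{eq:lock} holds.

\medskip
This proves Eq.~\ref{eq:goal}. With Sec.~\ref{sec:low}, we obtain $G_T(\mathrm{Conf})=\Theta(\log T)$.

\subsection{Switching under four constant rates}\label{sec:full}

Eq.~\ref{eq:chi} gives $G_T(\mathrm{Full})\lesssim\sqrt T$. To attain this order, we let the unchosen value accumulate evidence slowly. The chosen value comes down to meet it only during a rare run of failures.

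Fix a small constant $h_0>0$. Choose the integer $k$ with $h=T2^{-k}\in(h_0/2,h_0]$, and put $\mu=2^{-1/k}$. Consider the greedy agent with
\[
\alpha^c_+=1,\qquad\alpha^c_-=1-\mu,\qquad\alpha^u_+=\eta,\qquad\alpha^u_-=\eta+\eta^2.
\]
Each value has the form $\mu^\ell+\eta y+O_T(\eta^2)$, with a \emph{level} $\ell$ and an \emph{offset} $y$. Both arms start at $(\ell,y)=(k,0)$. The chosen arm moves to $(0,0)$ on a success and to $(\ell+1,\mu y)$ on a failure. The unchosen arm moves to $(\ell,y+r^u-\mu^\ell)$. Take $\eta>0$ small enough, depending on $T$. Then the arm with the lower level is chosen, and at equal levels an offset advantage of at least $1$ decides the choice.

The rewards $r^c_t,r^u_t$ are independent fair bits, which we extend beyond $T$. Let $\sigma$ be the first time with $r^c_\sigma=1$. At that time the unchosen arm has level $j=k+\lfloor\sigma/2\rfloor$, and afterwards the unchosen level never falls below $j$. Say that an \emph{episode} starts at $t$ if
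\[
r^c_{t-j}=1,\qquad r^c_{t-j+1}=\dots=r^c_t=0.
\]
The episode ends at the next success of a chosen arm. All switches after $\sigma$ occur in episodes. Given $\sigma$, an episode starts at a specified $t\ge\sigma+j$ with probability between $2^{-j-1}$ and $2^{-j}$. Episodes start at two specified times with probability at most $4^{-j}$. An episode has mean length $2$, so
\[
N\le\E\sigma+2h=O(1).
\]

Let the first episode start at $\tau$ and end at $\tau+n$, and put $\nu=\min(\tau+n,T)$. Unless two episodes start by time $T$, we have $A_T=A_\nu$. The exception has probability at most $h^2$. Since $\E M_T^4\lesssim T^2$, H\"older's inequality and optional stopping give
\[
4\chi=\E[A_\nu M_\nu]+O(h^{3/2}\sqrt T).
\]
Optional stopping also gives $\E[A_{\min(\sigma,T)}M_\nu]=O(1)$. Define
\[
W^v_t=\sum_{\sigma<s\le t}(r^v_s-\tfrac12),\qquad R=\{\tau\le T,\ A_\nu\ne A_\sigma\}.
\]
On $\{\tau\le T\}$, we have $-A_\sigma M_\nu=W^u_\tau-W^c_\tau+O(\sigma+n)$. Therefore
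\begin{equation}\label{eq:rev}
4\chi=2\,\E[W^u_\tau-W^c_\tau;R]+O(1+h^{3/2}\sqrt T).
\end{equation}

At time $\tau$ both arms have level $j$. The previously chosen arm has offset $0$. The other arm, which we call the challenger, has offset $W^u_\tau+d+O(\sigma)$, where
\[
d=(\tau-\sigma)(\tfrac12-\mu^j)\ge0.
\]
On $\{\tau\le T\}$, outside an event of probability $o(1)$,
\[
\sigma,n\le k,\qquad\tau-\sigma\ge T^{3/4},\qquad\tau+n\le T,\qquad|W^u_\tau+d|\ge T^{1/4}.
\]
For the last claim, note that given the sequence $r^c$, the variable $W^u_\tau$ is a centered binomial whose atoms have mass $O((\tau-\sigma)^{-1/2})$.

Under these conditions, the levels are equal at times $\tau,\tau+2,\dots$ before the episode ends. The initial difference of offsets is multiplied by at least $\mu^k=1/2$ and is otherwise changed by $O(k)$. So all these ties are decided by the sign of $W^u_\tau+d$. If the sign is positive, the challenger takes over exactly when $n$ is odd, which has probability $2/3$. If it is negative, the challenger takes over exactly when $n$ is even, which has probability $1/3$. The length $n$ is independent of the history to $\tau$. By Cauchy--Schwarz and Doob's inequality, the exceptional event contributes $o(\sqrt T)$. Thus
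\begin{equation}\label{eq:main}
\E[W^u_\tau-W^c_\tau;R]=\tfrac13\E\big[(1+\one\{W^u_\tau>-d\})(W^u_\tau-W^c_\tau);\,\tau\le T\big]+o(\sqrt T).
\end{equation}

Given $r^c$, the part containing the factor $W^u_\tau$ has nonnegative mean. If $\sigma=1$ and $T/2\le\tau\le T$, then $d=0$ and this mean is at least $c\sqrt T$. That event has probability at least $\frac12(h/4-h^2)$. So this part is at least $ch\sqrt T$.

After averaging over $r^u$, the other part is $-\sum_{t\le T}\E[\psi(\sigma,t)W^c_t;\tau=t]$, for a deterministic function $\psi$ with values in $[0,1]$. Replace $\{\tau=t\}$ by the event that an episode starts at $t$. Given $\sigma$, this event fixes at most $j+1$ further bits, so the resulting sum is $O(kh)$. The replacement error involves two episodes, and is at most $CT^2\E[4^{-j}(j+\sqrt T)]\lesssim h^2\sqrt T$.

Eqs.~\ref{eq:rev} and \ref{eq:main} now give
\[
\chi\ge(ch-Ch^{3/2}-o(1))\sqrt T.
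\]
For small $h_0$, this is at least a constant times $\sqrt T$. The proof of Theorem~\ref{thm:gain} is complete. \qed

\section{Consequences for behavioral studies}

\subsection{Comparing the models}

The results separate the model families that \citet{godara} fits to human data (Table~\ref{tab}). All the upper bounds in the table are linear inequalities in $\chi$ and $N$. They therefore also hold for averages over a population whose members have different parameters. For large $T$, no population of unbiased agents reproduces the pair $(\chi,N)$ of the agent in Sec.~\ref{sec:low}. Likewise, no population of Conf agents reproduces that of the agent in Sec.~\ref{sec:full}.

\begin{table}[h]
\centering
\begin{tabular}{|c|cccc|}
\hline
&Bayes-greedy&Unbiased&Conf&Full\\\hline
$\sup\chi/(1+N)$&$\to1/6$&$\to1$&$\Theta(\log T)$&$\Theta(\sqrt T)$\\\hline
\end{tabular}
\caption{Sensitivity per switch at $p=1/2$, as $T\to\infty$.}\label{tab}
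\end{table}

For the first entry, the Bayes-greedy agent follows the sign of $M_t$ and tosses a coin at zero. The local limit theorem gives $K_t=\frac12\PP(M_{t-1}M_t=0)\sim\frac34(\pi t)^{-1/2}$. Hence
\[
N\sim\tfrac32\sqrt{T/\pi},\qquad\chi=\tfrac14\E|M_T|\sim\tfrac14\sqrt{T/\pi}.
\]
Keeping a fixed fraction of this Bayesian sensitivity costs every unbiased schedule $\Omega(\sqrt T)$ switches, and every Conf agent $\Omega(\sqrt T/\log T)$ switches. The agent of Sec.~\ref{sec:full} keeps a fixed fraction with $O(1)$ switches.

\subsection{A possible test and its limits}

Eq.~\ref{eq:area} involves only observable quantities. Suppose a group ends on the better arm with probability $3/4$ when the log-odds gap is $\varepsilon$. If its members are unbiased, and use the same parameters across environments, they must average at least $1/(4\varepsilon)$ switches in some intermediate symmetric environment. This holds at every horizon, and checking it requires no model fit.

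The test has three limitations.
\begin{enumerate}
\item It needs long sessions with few switches. At $T=24$, Eq.~\ref{eq:chi} gives $\chi<1$, so any group averaging at least one switch satisfies $\chi\le N$. We draw no conclusion about existing data of that length.
\item A violation rules out unbiased schedules, but does not establish confirmation bias. Consider a perseverating agent that keeps its arm until the other leads by $k$ successes. It has $4\chi=\sum_t\E[(A_t-A_{t-1})M_t]=2kN$, and so violates the bound when $2<k\le T$.
\item The rewards of the two arms must be independent. If $r^2_t=1-r^1_t$ and $p=1/2$, take the weights $(T,1,\dots,1,T)$ in place of those in Eq.~\ref{eq:weights}. This unbiased greedy agent switches at most twice, yet $\E[A_TM_T]\asymp\sqrt T$.
\end{enumerate}

\section{Discussion}

\citet{godara} identified two routes to low action switching. We have shown that they have different limits once the agent must remain sensitive to the rewards. An unbiased schedule fixed in advance pays at least one switch per unit of sensitivity. At $p=1/2$, it can therefore improve on the Bayes-greedy agent by an asymptotic factor of six and no more. Confirmation bias can improve on it by an unbounded factor. The usual restriction of four learning rates to two also matters: it reduces this factor from order $\sqrt T$ to order $\log T$.

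The agents that attain these orders have extreme parameters tuned to the horizon. They mark what the models can do, and we do not propose them as descriptions of people. We have proved the orders in Theorem~\ref{thm:gain} only at $p=1/2$. Our bounds do not cover learning rates that adapt to the observed rewards, or tasks without counterfactual information.

\end{document}
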